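# The optimal number of ADI iterations in a spectral solver for the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many alternating direction implicit (ADI) iterations the ultraspherical spectral solver needs for the Poisson equation on a square, with homogeneous Dirichlet conditions and a right-hand side $f$ that is $C^\infty$ up to the boundary. We work in exact arithmetic, and let first the truncation size tend to infinity and then the tolerance $\epsilon$ tend to zero. The least number of iterations over all complex shifts is $(c+o(1))\log^2(1/\epsilon)$, where $c=1/(2\pi^2(\Gamma+\sigma))$. Here $\sigma=0,\frac14,\frac12$ for the maximum, Chebyshev and mean-square norms. The number $\Gamma$ is an explicit rational, or $+\infty$, and depends only on which even-order derivatives of $f$ vanish at the four corners. Explicit positive shifts attain the constant. We also show that using the same shift in both half-steps can cost a factor arbitrarily close to two, and we find the best possible gain from a fixed polynomial initial iterate.

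## 1. Introduction

The Poisson equation on a square is the model problem for the ADI method of Peaceman & Rachford (1955). We consider
$$-u_{xx}-u_{yy}=f\quad\text{in }\Omega=[-1,1]^2,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$
where $f\in C^\infty(\Omega)$. The solution may have corner singularities. A tensor product discretization with $n$ unknowns in each direction turns (1.1) into a Sylvester equation. When its coefficient matrices are banded, one ADI iteration costs $\mathcal O(n^2)$ operations, and the efficiency of the solver is decided by the number of iterations.

The standard analysis encloses the spectra in intervals and takes the shifts from Zolotarev's problem. It gives $\mathcal O(\log n\log(1/\epsilon))$ iterations for a tolerance $\epsilon$ (Beckermann & Townsend, 2017), and it underlies the spectral solver of Fortunato & Townsend (2020). Recent work computes such shifts for general sets (Trefethen & Wilber, 2024) and for unequal numbers of left and right steps (Batakci & Wilber, 2026). These bounds concern the worst right-hand side. For smooth initial errors, Guilinger (1965) and Lynch & Rice (1968) showed that the finite difference iteration needs only a mesh-independent number of steps. Qin (2025) combined ADI with the ultraspherical spectral (US) method of Olver & Townsend (2013) and gave a result of the same kind. By Theorem 1 of that paper, a number $k_\epsilon$ of iterations independent of $n$ suffices, provided that the discrete eigenvector coefficients of the initial error are dominated by a fixed product of square-summable sequences.

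Those sequences depend on the unknown solution, and Qin regards a direct estimate of $k_\epsilon$ as out of reach. We therefore ask: for a given $f$, what is the least such number, and can it be read off from $f$? We prove that, as $n\to\infty$ and then $\epsilon\to0$, it equals
$$\left(\frac{1}{2\pi^2(\Gamma+\sigma)}+o(1)\right)\log^2\frac1\epsilon .\tag{1.2}$$
The index $\sigma$ describes the norm. The number $\Gamma$ is computed from the set of pairs $(a,b)$ for which $\partial_x^{2a}\partial_y^{2b}f$ is nonzero at some corner. The lower bound holds for each individual $f$ and for all complex shifts. Smoothness of the solution does not determine the count. For example, $\Gamma=1$ for the singular solution with $f=1$, and $\Gamma$ is only $2$ for the polynomial solution $(1-x^2)(1-y^2)$.

The closest precedents for our method lie in rational approximation. The lower bound uses the integral inequality of Newman (1964). The one-variable problem of minimizing $\max_{x\ge1}x^{-\alpha}\prod_{j\le k}|(x-p_j)/(x+p_j)|$ has the rate $\exp(-\pi\sqrt{\alpha k})$ (see Ganelius, 1979). Its solution has the tapered clustering discussed by Trefethen, Nakatsukasa & Weideman (2021), and our shifts generalize that distribution. Root-exponential upper bounds are also known for operator Lyapunov equations (Grubišić & Kressner, 2014). In our problem the weight couples two spectral variables, and the constant comes from an optimal pairing of the frequencies in $x$ with those in $y$. As far as we know, neither (1.2) nor a lower bound of this order for individual smooth right-hand sides has appeared before.

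Section 2 establishes the properties of the US discretization that we need. Section 3 constructs the shifts, derives the lower bound and proves (1.2). Section 4 treats smooth solutions, equal shifts and warm starts. Examples follow in Section 5, and Section 6 discusses the limits of the result.

Throughout, $L=\log(1/\epsilon)$, $s_+=\max(s,0)$ and $0\le\sigma\le\frac12$. For $\sigma>0$, $Y_\sigma$ is the space of functions on $[-1,1]$ that are square integrable with weight $(1-x^2)^{2\sigma-1}$, and $Y_0=C[-1,1]$. The norm $\|\cdot\|_\sigma$ also denotes the corresponding product-weight or maximum norm on $\Omega$. Thus $\|\cdot\|_{1/4}$ is equivalent, uniformly in $n$, to the Frobenius norm of the Chebyshev coefficient matrix. Constants $C$ never depend on $n$, $\epsilon$ or the parameter $T$ introduced below.

## 2. Ultraspherical spectral method

Let $\mathbb V_n$ be the space of polynomials of degree at most $n+1$ that vanish at $\pm1$, with the recombined Chebyshev basis $T_l(x)-T_{l+2}(x)$, $0\le l<n$. Let $A_1$ and $A_2$ be the banded matrices that map the coordinates of $v\in\mathbb V_n$ to the first $n$ ultraspherical $C^{(2)}$ coefficients of $v$ and $v''$. The discretization of Qin (2025) is
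$$A_2XA_1^\top+A_1XA_2^\top=-F,\tag{2.1}$$
where $F$ holds the leading $n\times n$ tensor product $C^{(2)}$ coefficients of $f$. We write $u_n\in\mathbb V_n\otimes\mathbb V_n$ for the polynomial with coordinate matrix $X$.

These matrices are nonnormal. We avoid any assumption on their eigenvectors by using the known equivalence of such schemes with weighted Galerkin methods (Charalambides & Waleffe, 2008), together with standard weighted estimates (cf. Bernardi & Maday, 1997).

Let $\rho(x)=(1-x^2)^{1/2}$, let $H$ be the Hilbert space with weight $\rho$, and let $\Pi_n$ be the orthogonal projection of $H$ onto $\mathbb V_n$. The $C^{(2)}$ weight is $(1-x^2)\rho$, so the first $n$ coefficients of $g$ vanish exactly when $\Pi_ng=0$. With $\mathcal A_nv=-\Pi_nv''$ on $\mathbb V_n$, equation (2.1) becomes
$$(\mathcal A_n\otimes I+I\otimes\mathcal A_n)u_n=f_n:=(\Pi_n\otimes\Pi_n)f.\tag{2.2}$$

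We have $(\mathcal A_nv,z)_H=\mathfrak a(v,z):=\int v'(\bar z\rho)'\,dx$. Since $\rho''=-\rho^{-3}$ and $(\rho')^2/\rho\le\rho^{-3}$,
$$\operatorname{Re}\mathfrak a(v,v)=\int|v'|^2\rho+\frac12\int|v|^2\rho^{-3}=:\|v\|_V^2,\qquad|\mathfrak a(v,z)|\le3\|v\|_V\|z\|_V.\tag{2.3}$$
Hence the spectrum of $\mathcal A_n$ lies in the open right half-plane, and (2.2) is uniquely solvable.

Let $V$ be the closure of $\bigcup_n\mathbb V_n$ in this norm. It contains every $C^1$ function that vanishes at $\pm1$. The integral of $1/\rho$ over an interval of length $\delta$ is at most $C\delta^{1/2}$. The Cauchy–Schwarz inequality therefore gives $|v(x)-v(x')|\le C|x-x'|^{1/4}\|v\|_V$, so $V$ is compactly embedded in $Y_0$. Averaging over such an interval also gives
$$\|v\|_0\le C\delta^{1/4}\left(\delta^{-1}\|v\|_H+\|v\|_V\right),\qquad0<\delta\le1.\tag{2.4}$$

For the continuous problem, put
$$\lambda_i=(i\pi/2)^2,\qquad\phi_i(x)=\sin\frac{i\pi(x+1)}2,\qquad\ell_i(v)=\int_{-1}^1v\phi_i\,dx,\qquad i\ge1.$$
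Then $u=\sum u_{ij}\,\phi_i\otimes\phi_j$, where $u_{ij}=f_{ij}/(\lambda_i+\lambda_j)$ and $f_{ij}=(\ell_i\otimes\ell_j)f$. The coefficients $u_{ij}$ are absolutely summable.

**Lemma 1.** *As $n\to\infty$, the following hold.*

*(a) $u_n\to u$ uniformly on $\Omega$.*

*(b) For each fixed $i$ there are eigenvalues $\lambda_{i,n}\to\lambda_i$ of $\mathcal A_n$, and functionals $\ell_{i,n}\to\ell_i$ in the norm of $Y_\sigma^*$, such that $\ell_{i,n}(\mathcal A_nv)=\lambda_{i,n}\ell_{i,n}(v)$ on $\mathbb V_n$.*

*(c) For fixed $p,q>0$, the operators $(\mathcal A_n-q)(\mathcal A_n+p)^{-1}$ have extensions to $Y_0$ that converge in norm. The limit multiplies $\phi_i$ by $(\lambda_i-q)/(\lambda_i+p)$.*

*Proof.* For real $\tau$, let $\mathcal R(\tau):H\to V$ be the solution operator of the coercive form $\mathfrak a+\mathrm i\tau(\cdot,\cdot)_H$. It satisfies $\mathcal R(\tau)\phi_i=\phi_i/(\lambda_i+\mathrm i\tau)$, and it is compact because the embedding $V\subset H$ is compact. Its Galerkin approximation is $\mathcal R_n(\tau)=(\mathcal A_n+\mathrm i\tau)^{-1}\Pi_n$. By Céa's lemma and compactness, $\mathcal R_n(\tau)\to\mathcal R(\tau)$ in norm from $H$ to $V$, and hence from $H$ to $Y_0$.

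If $v=\mathcal R_n(\tau)g$, then $\mathfrak a(v,v)+\mathrm i\tau\|v\|_H^2=(g,v)_H$. Taking real and imaginary parts, and using (2.3) and $\|v\|_H^2\le2\|v\|_V^2$, we get
$$\|v\|_H\le6(1+|\tau|)^{-1}\|g\|_H,\qquad\|v\|_V^2\le6(1+|\tau|)^{-1}\|g\|_H^2.$$
Now (2.4) with $\delta=(1+|\tau|)^{-1/2}$ yields $\|\mathcal R_n(\tau)\|_{H\to Y_0}\le C(1+|\tau|)^{-5/8}$. The integral formula for the solution of a Sylvester equation reads
$$u_n=\frac1{2\pi}\int_{\mathbb R}\big(\mathcal R_n(\tau)\otimes\mathcal R_n(-\tau)\big)f\,d\tau.$$
The norm of a tensor product from $H\otimes H$ to $C(\Omega)$ is at most the product of the two norms. So the integrand is dominated by $C(1+|\tau|)^{-5/4}$, and $u_n$ converges uniformly to the same integral with $\mathcal R$ in place of $\mathcal R_n$. Inserting the sine series of $f$ identifies the limit as $u$. This proves (a).

Since $Y_0\subset Y_\sigma\subset Y_{1/2}\subset H$, we have $\mathcal R_n(0)\to\mathcal R(0)$ in norm on $Y_\sigma$. The limit is compact and is diagonal in the sine basis. Its nonzero spectrum thus consists of the algebraically simple eigenvalues $1/\lambda_i$, with left eigenvectors $\ell_i$. Simple isolated eigenvalues and their Riesz projections are continuous under norm perturbations (Kato, 1976, Chapter IV, §3). As $\mathcal R_n(0)$ maps into $\mathbb V_n$ and equals $\mathcal A_n^{-1}$ there, (b) follows.

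For (c), take the extension $(I-q\mathcal R_n(0))(I+p\mathcal R_n(0))^{-1}$. ∎

## 3. ADI method

Write $\mathcal A_x=\mathcal A_n\otimes I$ and $\mathcal A_y=I\otimes\mathcal A_n$. Starting from $v_0=0$, the ADI iteration with shifts $p_j,q_j$ is
$$(\mathcal A_x+p_j)v_{j-1/2}=f_n-(\mathcal A_y-p_j)v_{j-1},\qquad(\mathcal A_y+q_j)v_j=f_n-(\mathcal A_x-q_j)v_{j-1/2}.$$
After $k$ iterations the error $u_n-v_k$ equals
$$E_n(r)=\big(r(\mathcal A_n)\otimes\check r(\mathcal A_n)\big)u_n,\qquad r(z)=\prod_{j=1}^k\frac{z-q_j}{z+p_j},\qquad\check r(z)=\frac1{r(-z)}.\tag{3.1}$$
Qin (2025) runs the iteration on the inverse matrices. This gives the same formula with a rational function of $1/z$ of the same degree.

To cover both versions, let $k_n(\epsilon)$ be the least degree of a complex rational function $r$ for which $E_n(r)$ is defined and $\|E_n(r)\|_\sigma\le\epsilon$. The function $r$ may depend on $f$, $n$ and $\epsilon$. Taking the eigenvalues of $\mathcal A_n$ as shifts shows that $k_n(\epsilon)\le n$.

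### 3.1 Estimates for the coefficients

Put $f^{ab}=\partial_x^{2a}\partial_y^{2b}f$ and
$$S(f)=\{(a,b)\in\mathbb N_0^2:\ f^{ab}\ne0\text{ at one or more corners of }\Omega\}.$$
For a nonempty set $S\subset\mathbb N_0^2$ and $s,t\ge0$, define
$$h_S(s,t)=\min_{(a,b)\in S}(as+bt),\qquad w_S(s,t)=h_S(s,t)+\max(s,t),\qquad\omega_S(\theta)=w_S(\theta,1-\theta).$$
Only the finitely many componentwise minimal points of $S$ matter, so these functions are piecewise linear. We drop the subscript when the set is clear. The constant in (1.2) is $\Gamma(S(f))$, where
$$\Gamma(S)=\int_0^1\min\left\{\omega(\theta)+\omega(1-\theta),\ 2\omega(\tfrac12)\right\}d\theta,\qquad\Gamma(\emptyset)=\infty.\tag{3.2}$$
For nonempty $S$ this is a rational number, and $\Gamma\ge1$ because $\omega\ge\frac12$.

Let $d_S=\min_S(a+b)$. Then $2\omega(\frac12)=d_S+1$, and the monotonicity of $w$ gives $\omega(\theta)\ge(d_S+1)\min(\theta,1-\theta)$. Hence
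$$\tfrac12(d_S+1)\le\Gamma(S)\le d_S+1.\tag{3.3}$$
If $S$ has a single minimal point, then $\omega$ is convex and $\Gamma(S)=d_S+1$.

**Lemma 2.** *For every $m\ge1$, uniformly in $i$ and $j$,*
$$\sqrt{\lambda_i\lambda_j}\,f_{ij}=\sum_{a,b<m}c_{ab}(i,j)\lambda_i^{-a}\lambda_j^{-b}+\mathcal O(\lambda_i^{-m}+\lambda_j^{-m}).\tag{3.4}$$
*The number $c_{ab}(i,j)$ depends on $i,j$ only through their parities. It is nonzero for some pair of parities if and only if $(a,b)\in S(f)$.*

*Proof.* Put $\tilde\ell_i=\sqrt{\lambda_i}\,\ell_i$. Integration by parts gives $|\tilde\ell_i(v)|\le C\|v\|_{C^1}$ and
$$\tilde\ell_i(v)=v(-1)-(-1)^iv(1)-\lambda_i^{-1}\tilde\ell_i(v'').$$
Applying this identity $m$ times in each variable gives (3.4), with
$$(-1)^{a+b}c_{ab}(i,j)=f^{ab}(-1,-1)-(-1)^if^{ab}(1,-1)-(-1)^jf^{ab}(-1,1)+(-1)^{i+j}f^{ab}(1,1).$$
The four sign patterns are linearly independent, which proves the last claim. ∎

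Let $S_m=S\cup\{(m,0),(0,m)\}$. For $S=S(f)$, Lemma 2 implies
$$|u_{ij}|\le C_m\,e^{-(s+t)/2-w_{S_m}(s,t)},\qquad s=\log\lambda_i,\quad t=\log\lambda_j.\tag{3.5}$$
By monotone convergence, $\Gamma(S_m)\uparrow\Gamma(S)$ as $m\to\infty$, also when $S$ is empty.

The next lemma converts bounds on coefficients into bounds on norms and back.

**Lemma 3.** *(a) If $v=\sum_{i\le I,\,j\le J}v_{ij}\,\phi_i\otimes\phi_j$, then $\|v\|_\sigma\le C(IJ)^{1-\sigma}\max|v_{ij}|$.*

*(b) If $\mathcal I=\{i_0,i_0+2,\dots,i_0+2M-2\}$, then $\sum_{i\in\mathcal I}\ell_i$ has norm at most $CM^\sigma\log(2M)$ in $Y_\sigma^*$.*

*Here $C$ depends only on $\sigma$.*

*Proof.* Part (a) is clear for $\sigma=0$. For $\sigma>0$ and $g=\sum_{i\le I}g_i\phi_i$, split the integral at distance $1/I$ from the endpoints to obtain
$$\|g\|_\sigma^2\le C\left(I^{-2\sigma}\|g\|_0^2+I^{1-2\sigma}\|g\|_{1/2}^2\right)\le CI^{1-2\sigma}\sum|g_i|^2.$$
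Applying this in each variable proves (a).

For (b), let $\psi=\sum_{i\in\mathcal I}\phi_i$. Summing the geometric series gives $|\psi(x)|\le\min\{M,(1-|x|)^{-1}\}$. The norm in question is $\int|\psi|\le C\log(2M)$ if $\sigma=0$. If $\sigma>0$, it is $(\int|\psi|^2(1-x^2)^{1-2\sigma})^{1/2}\le CM^\sigma$. ∎

For a nonempty set $S$, we now write
$$W(s,t)=w_S(s,t)+\tfrac\sigma2(s+t),\qquad\gamma=\Gamma(S)+\sigma.\tag{3.6}$$
Informally, $e^{-W(s,t)}$ is the norm of the part of $u$ with $\lambda_i\approx e^s$ and $\lambda_j\approx e^t$. The iteration has to damp this part by the factor $e^{W(s,t)-L}$.

### 3.2 Construction of the shifts

The error factor in (3.1) is a product of a function of $\lambda_i$ and a function of $\lambda_j$. We first divide the required damping between the two directions.

**Lemma 4.** *Let $S\ne\emptyset$. There are Lipschitz functions $\Phi,\Psi\ge0$ on $[0,\infty)$, vanishing on $[1,\infty)$, such that*
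$$\Phi(s)+\Psi(t)\ge\gamma-W(s,t)\quad(s,t\ge0),\qquad\int_0^1(\Phi+\Psi)=\frac\gamma2.\tag{3.7}$$
*If $S$ is invariant under $(a,b)\mapsto(b,a)$, one can take $\Phi=\Psi$.*

*Proof.* The function $\omega$ is concave on $[0,\frac12]$ and on $[\frac12,1]$. Hence
$$D(\theta)=\omega(\theta)+\omega(1-\theta)-2\omega(\tfrac12)$$
is concave on $[0,\frac12]$, with $D(\frac12)=0$. We define a concave function $\tilde\omega$ with $0\le\tilde\omega\le\omega$ by the first of the following cases that applies.

1. If $D\le0$ throughout, then $\omega$ has no convex corner at $\frac12$, and we take $\tilde\omega=\omega$.
2. If $D(0)\ge0$, then $D\ge0$ throughout. We take the affine function with endpoint values $\kappa\omega(0)$ and $\kappa\omega(1)$, where $\kappa=2\omega(\frac12)/(\omega(0)+\omega(1))\le1$. It is at most $\omega$ at $0,\frac12,1$, and hence everywhere.
3. Otherwise there is $\theta_0\in(0,\frac12)$ with $D\le0$ on $[0,\theta_0]$ and $D\ge0$ on $[\theta_0,\frac12]$. The points of the graph of $\omega$ over $\theta_0,\frac12,1-\theta_0$ are collinear. We replace $\omega$ on $[\theta_0,1-\theta_0]$ by this chord. The result is concave on each half and affine near $\frac12$.

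In every case $\tilde\omega(\theta)+\tilde\omega(1-\theta)$ is the integrand in (3.2), so $2\int_0^1\tilde\omega=\Gamma$.

A concave piecewise linear function is the sum of its endpoint interpolant and one tent function for each corner. Thus
$$\tilde\omega(\theta)+\frac\sigma2=\alpha_0\theta+\beta_0(1-\theta)+\sum_{e\ge1}\min\{\alpha_e\theta,\ \beta_e(1-\theta)\},$$
where the sum is finite, $\alpha_0,\beta_0\ge0$, and $\alpha_e,\beta_e>0$ for $e\geq1$. The $e$th tent has height $R_e=\alpha_e\beta_e/(\alpha_e+\beta_e)$, so integration gives $\gamma=\alpha_0+\beta_0+\sum R_e$. Set
$$\Phi(s)=\alpha_0(1-s)_++\sum_{e\ge1}(R_e-\alpha_es)_+,\qquad\Psi(t)=\beta_0(1-t)_++\sum_{e\ge1}(R_e-\beta_et)_+.$$
Then
$$\Phi(s)+\Psi(t)\ge\gamma-\alpha_0s-\beta_0t-\sum_{e\ge1}\min(\alpha_es,\beta_et)\ge\gamma-W(s,t),$$
where the last step uses $\tilde\omega\le\omega$ and homogeneity. The integral in (3.7) follows from $R_e^2/\alpha_e+R_e^2/\beta_e=R_e$. If $S$ is symmetric, then $\tilde\omega$ is symmetric about $\frac12$, and $\Phi=\Psi$. ∎

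**Lemma 5.** *Let $\Phi,\Psi$ be as in Lemma 4. For every $T\ge3$ there are positive shifts $p_j,q_j$, $1\le j\le k$, such that*
$$k\le\frac{\gamma T^2}{2\pi^2}+CT\log T$$
*and*
$$\log|r(e^s)\check r(e^t)|\le-T\Phi(s/T)-T\Psi(t/T)+C\log T\qquad(s,t\ge0).\tag{3.8}$$
*If $\Phi=\Psi$, one can take $p_j=q_j$.*

*Proof.* We construct $r=r_1r_2$. The first factor damps both directions equally. The second, which has degree only $\mathcal O(T)$, moves damping from one direction to the other.

For $s\in\mathbb R$ let $\nu(s)=\pi^{-2}T(\Phi+\Psi)(s_+/T)$. Then $0\le\nu\le CT$, and the Lipschitz constant of $\nu$ does not depend on $T$. Put $N(s)=\int_{-\log T}^s\nu$ for $s\ge-\log T$, so that $N(\infty)=\gamma T^2/(2\pi^2)+\mathcal O(T\log T)$. For each integer $1\le j\le N(\infty)$ choose $\tau_j$ with $N(\tau_j)=j$, and set
$$r_1(z)=\prod_j\frac{z-e^{\tau_j}}{z+e^{\tau_j}}.$$
Then $\check r_1=r_1$ and $-\log|r_1(e^s)|=\sum_jG(s-\tau_j)$, where
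$$G(s)=\log\coth\frac{|s|}2,\qquad\int_{\mathbb R}G=\frac{\pi^2}2.\tag{3.9}$$
The truncation $G_T=\min(G,\log T)$ has total variation $2\log T$ and integral $\pi^2/2-\mathcal O(1/T)$. The counting function of the $\tau_j$ differs from $N$ by at most one. Integration by parts therefore gives
$$\sum_jG(s-\tau_j)\ge\int_{-\log T}^\infty G_T(s-\tau)\nu(\tau)\,d\tau-2\log T.$$
Let $s\ge0$. Extending the integral to $\mathbb R$ changes it by at most $CT\int_{\log T}^\infty G=\mathcal O(1)$. Replacing $\nu(\tau)$ by $\nu(s)$ then changes it by at most $C\int|\tau|G(\tau)\,d\tau=\mathcal O(1)$. Hence
$$\log|r_1(e^s)|\le-\tfrac T2(\Phi+\Psi)(s/T)+C\log T.\tag{3.10}$$
If $\Phi=\Psi$, we take $r=r_1$.

In general, let $\mu(s)=\frac T2(\Psi-\Phi)(s/T)$, and let the positive integer $K$, independent of $T$, be a Lipschitz constant for $\mu$. For each integer $0\le l<T$ put
$$d_l=\frac{\mu(l+1)-\mu(l)}K,\qquad P_l=e^{l+(d_l)_+},\qquad Q_l=e^{l+(-d_l)_+},$$
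and define
$$r_2(z)=\prod_l\left(\frac{z-Q_l}{z+P_l}\right)^K,\qquad\tilde\mu(s)=K\sum_l\log\frac{\max(e^s,Q_l)}{\max(e^s,P_l)}.$$
The $l$th logarithm is monotone, changes only on $[l,l+1]$, and has total increment $d_l$. So $\tilde\mu(s)-\tilde\mu(t)=\mu(s)-\mu(t)+\mathcal O(1)$ for $s,t\ge0$.

For positive $x,y$ we have $|x-y|\le\max(x,y)\le x+y$. It follows that $\log|r_2(e^s)|\le\tilde\mu(s)$ and $\log|\check r_2(e^t)|\le-\tilde\mu(t)$. Adding these two bounds to (3.10), taken at $s$ and at $t$, gives (3.8). ∎

### 3.3 A necessary condition on the shifts

In this subsection $S=S(f)$ is nonempty and $T=L/\gamma$. We call $\theta\in(0,1)$ *regular* if the minimum defining $h(\theta,1-\theta)$ is attained at only one point of $S$. All but finitely many $\theta$ are regular.

For a rational function $r$, let $Z(r)$ be the set of real numbers within distance $L^{-3}$ of $\log|\zeta|$ for some finite nonzero zero or pole $\zeta$ of $r$. If $r$ has degree at most $L^2$, then $Z(r)$ has measure at most $4/L$.

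**Lemma 6.** *Fix $\delta>0$ and a compact set $\Theta$ of regular values. For all sufficiently large $L$ there is $n_0(L)$ with the following property. Suppose that $n\ge n_0(L)$, that $r$ has degree at most $L^2$, and that $\|E_n(r)\|_\sigma\le e^{-L}$. Then*
$$-\log|r(e^s)\check r(e^t)|\ge L-W(s,t)-C\log L\tag{3.11}$$
*for all $s,t\in[\delta T,T]\setminus Z(r)$ with $s/(s+t)\in\Theta$. The constant $C$ depends only on $f,\sigma,\delta$ and $\Theta$.*

*Proof.* We test the error against a block of modes on which its coefficients are nearly constant. All $o(1)$ terms refer to $L\to\infty$ and are uniform in $r,s,t$ and $n\ge n_0(L)$.

By compactness there is $\kappa>0$ such that, for $\theta\in\Theta$, every point of $S$ other than the minimizer gives a value at least $h(\theta,1-\theta)+\kappa$. Only finitely many minimizers occur. Choose $m$ larger than all their coordinates and such that $m\delta>h(1,1)$.

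Let $(a,b)$ be the minimizer for $\theta=s/(s+t)$, and choose parities for which $c=c_{ab}(i,j)\ne0$. Let $\mathcal I$ and $\mathcal J$ be the sets of indices of these parities with
$$s\le\log\lambda_i\le s+L^{-6},\qquad t\le\log\lambda_j\le t+L^{-6}.$$
Since $s,t\ge\delta T$, their sizes satisfy $M\asymp e^{s/2}L^{-6}$ and $M'\asymp e^{t/2}L^{-6}$.

On $\mathcal I\times\mathcal J$, the other monomials in (3.4) are smaller than the chosen one by a factor $\mathcal O(e^{-2\kappa\delta T})$. The remainder is $\mathcal O(e^{-m\delta T})=o(e^{-h(s,t)})$. Thus
$$u_{ij}=(1+o(1))\,U,\qquad U=\frac{c\,e^{-(s+t)/2-h(s,t)}}{e^s+e^t}.$$

For fixed $L$, only finitely many indices have $\lambda_i\le e^{T+1}$. By Lemma 1(a,b) we can choose $n_0(L)$ so that, for these indices and all $n\ge n_0(L)$,
$$\left|\frac{\lambda_{i,n}}{\lambda_i}-1\right|\le L^{-6},\qquad\sum_i\|\ell_{i,n}-\ell_i\|\le1,\qquad\left|\frac{(\ell_{i,n}\otimes\ell_{j,n})u_n}{u_{ij}}-1\right|\le\frac1L\ \text{ whenever }u_{ij}\ne0.$$

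Since $s\notin Z(r)$, every zero and pole of $r$ is at distance at least $e^sL^{-3}/2$ from $\pm e^s$. Also $|\lambda_{i,n}-e^s|\le3e^sL^{-6}$ for $i\in\mathcal I$. Each of the at most $2L^2$ linear factors of $r$ thus changes by a factor $1+\mathcal O(L^{-3})$ between $e^s$ and $\lambda_{i,n}$. Hence $r(\lambda_{i,n})=(1+o(1))r(e^s)$. In the same way, $\check r(\lambda_{j,n})=(1+o(1))\check r(e^t)$ for $j\in\mathcal J$.

As the $\ell_{i,n}$ are left eigenvectors, we conclude that
$$(\ell_{i,n}\otimes\ell_{j,n})E_n(r)=(1+o(1))\,U\,r(e^s)\check r(e^t)\qquad\text{on }\mathcal I\times\mathcal J.$$
Summing over $\mathcal I\times\mathcal J$ and using Lemma 3(b) in each variable gives
$$\tfrac12MM'\,|U|\,|r(e^s)\check r(e^t)|\le C(MM')^\sigma L^2e^{-L}.$$
Therefore $|r(e^s)\check r(e^t)|\le CL^{14}e^{W(s,t)-L}$, which implies (3.11). ∎

### 3.4 Optimal number of iterations

The construction of Section 3.2 and the condition of Section 3.3 lead to the same constant.

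**Theorem 1.** *Let $f\in C^\infty(\Omega)$, $0\le\sigma\le\frac12$ and $\Gamma=\Gamma(S(f))$. For the US discretization (2.1) of the Dirichlet problem (1.1),*
$$\lim_{\epsilon\to0}\ \liminf_{n\to\infty}\frac{k_n(\epsilon)}{\log^2(1/\epsilon)}=\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\frac{k_n(\epsilon)}{\log^2(1/\epsilon)}=\frac1{2\pi^2(\Gamma+\sigma)}.$$
*The right-hand side is read as $0$ if $S(f)=\emptyset$. The constant is attained with positive shifts that do not depend on $n$.*

*Proof.* *Upper bound.* Fix $m$, and let $W$ and $\gamma$ be given by (3.6) for the set $S(f)_m$. Take $r$ from Lemma 5. By Lemma 1(a,c), $E_n(r)$ converges uniformly as $n\to\infty$ to
$$E=\sum_{i,j}u_{ij}\,r(\lambda_i)\check r(\lambda_j)\,\phi_i\otimes\phi_j.$$
Split this sum into blocks with $\log\lambda_i\in[l,l+1)$ and $\log\lambda_j\in[l',l'+1)$, for integers $l,l'\ge0$. By (3.7) and the nonnegativity of $\Phi$ and $\Psi$,
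$$W(s,t)+T\Phi(s/T)+T\Psi(t/T)\ge\max(\gamma T,s,t).$$
So (3.5), (3.8) and Lemma 3(a) bound the norm of each block by $CT^Ce^{-\max(\gamma T,l,l')}$. Summing over the blocks gives $\|E\|_\sigma\le CT^{C+2}e^{-\gamma T}$.

Choose $T=(L+C'\log L)/\gamma$ with $C'$ large enough. For small $\epsilon$ we then have $\|E\|_\sigma\le\epsilon/2$, and hence
$$\limsup_{n\to\infty}k_n(\epsilon)\le\frac{L^2}{2\pi^2(\Gamma(S(f)_m)+\sigma)}+C_mL\log L.$$
Divide by $L^2$, let $\epsilon\to0$, and then let $m\to\infty$.

*Lower bound.* We may assume $S=S(f)\ne\emptyset$. Now let $W$ and $\gamma$ belong to $S$, and put $T=L/\gamma$. Let $r$ have degree $k$ and satisfy $\|E_n(r)\|_\sigma\le\epsilon$. We may assume $k\le L^2$, since otherwise there is nothing to prove.

Put $\Delta(s)=-\log|r(e^s)\check r(e^s)|$. For every complex $\zeta\ne0$,
$$\left|\log\left|\frac{e^s+\zeta}{e^s-\zeta}\right|\right|\le G(s-\log|\zeta|).$$
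Summing over the at most $2k$ zeros and poles and using (3.9), we obtain Newman's inequality
$$\int_{\mathbb R}|\Delta(s)|\,ds\le\pi^2k.\tag{3.12}$$

Let $\Theta_0\subset[\delta,1-\delta]$ be a compact set of regular values that is symmetric about $\frac12$. Apply Lemma 6 to $\Theta_0$, with the point $\frac12$ added if it is regular, and let $n\ge n_0(L)$. Take $\theta\in\Theta_0$ such that neither $s=\theta T$ nor $t=(1-\theta)T$ lies in $Z(r)$. This excludes a set of $\theta$ of measure at most $8/(LT)$.

The sum $\Delta(s)+\Delta(t)$ consists of four logarithms, which can be paired in two ways. Adding (3.11) at $(s,t)$ and at $(t,s)$ gives
$$\Delta(s)+\Delta(t)\ge2L-T\big(\omega(\theta)+\omega(1-\theta)+\sigma\big)-C\log L.\tag{3.13}$$
If $\frac12$ is regular, adding (3.11) at $(s,s)$ and at $(t,t)$ gives
$$\Delta(s)+\Delta(t)\ge2L-T\big(2\omega(\tfrac12)+\sigma\big)-C\log L.\tag{3.14}$$

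If $\frac12$ is not regular, two distinct lattice points with the same sum $a+b$ attain the minimum there. Their slopes $a-b$ differ by at least $2$, while the slope of $\max(\theta,1-\theta)$ increases by exactly $2$ at $\frac12$. So $\omega$ is concave on $[0,1]$, and (3.14) follows from (3.13).

Both inequalities therefore hold in all cases. Let $\chi(\theta)$ be $\sigma$ plus the integrand of (3.2), so that $\int_0^1\chi=\gamma$. We have shown that
$$\Delta(\theta T)+\Delta((1-\theta)T)\ge T\big(2\gamma-\chi(\theta)\big)-C\log L.$$
Multiply by $T$, integrate over the admissible $\theta$, and use (3.12):
$$2\pi^2k\ge T^2\int_{\Theta_0}(2\gamma-\chi)\,d\theta-CL\log L.$$
This bound holds for all $n\ge n_0(L)$. Divide by $L^2$, let $L\to\infty$, and then let the measure of $\Theta_0$ tend to one. The right-hand side tends to $\gamma^{-2}(2\gamma-\gamma)=1/\gamma$, as required. ∎

Since $k_n(\epsilon)\le n$, Theorem 1 implies that $\sup_nk_n(\epsilon)$ is finite for every $f\in C^\infty(\Omega)$. No hypothesis on the discrete eigenvector expansion is needed, and corner singularities are allowed.

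**Remark 1.** For $\sigma=\frac14$ the theorem also holds in the matrix 2-norm of the Chebyshev coefficients. That norm is at most the Frobenius norm, and the lower bound tests the error only against product functionals. For $f\ne0$, relative errors give the same constant by Lemma 1(a).

**Remark 2.** The two halves of the proof are the two sides of Kantorovich duality (see Villani, 2003), although no theorem of optimal transport is used. The choice between (3.13) and (3.14) is a transport plan between logarithmic frequencies in $x$ and $y$, with cost $W$. The functions $\Phi$ and $\Psi$ are the dual potentials.

## 4. Extensions

At each corner we associate with $g\in C^\infty(\Omega)$ the formal series $\hat g(\xi,\eta)=\sum g^{ab}\xi^a\eta^b$, with the derivatives evaluated at that corner. If $v\in C^\infty(\Omega)$ vanishes on $\partial\Omega$, then $v^{a0}=v^{0b}=0$ at the corners. Consequently
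$$g=v_{xx}+v_{yy}\quad\Longrightarrow\quad\xi\eta\,\hat g=(\xi+\eta)\,\hat v.\tag{4.1}$$

### 4.1 Smooth solutions

When the solution itself is smooth, $\Gamma$ can be read off from its Newton polygon, that is, from the convex hull of $S(u)+[0,\infty)^2$.

**Corollary 1.** *Suppose that $u\in C^\infty(\Omega)$ and $S(u)\ne\emptyset$. Let $(a_0,b_0),\dots,(a_N,b_N)$ be the vertices of its Newton polygon, with $a_0<\dots<a_N$. Then*
$$\Gamma(S(f))=a_0+b_N+\sum_{e=1}^N\left(\frac1{a_e-a_{e-1}}+\frac1{b_{e-1}-b_e}\right)^{-1}.$$
*In particular, $\Gamma=2$ whenever $u_{xxyy}$ is nonzero at a corner.*

*Proof.* Give $\xi$ and $\eta$ the weights $s,t>0$. The lowest weighted degree of a formal series is additive under multiplication. Apply this to (4.1) with $v=u$ and take the minimum over the corners:
$$s+t+h_{S(f)}(s,t)=\min(s,t)+h_{S(u)}(s,t).$$
Thus $w_{S(f)}=h_{S(u)}$. This function is concave, so $\Gamma=2\int_0^1\omega$. By convexity of the polygon,
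$$h_{S(u)}(s,t)=a_0s+b_Nt+\sum_{e=1}^N\min\{(a_e-a_{e-1})s,\ (b_{e-1}-b_e)t\}.$$
Integrating each tent as in Lemma 4 gives the formula. If $(1,1)\in S(u)$, it is the only vertex. ∎

### 4.2 Equal shifts

The same operator acts in both directions of (2.2), so Zolotarev's problem leads to shifts with $p_j=q_j$. For an individual $f$, this restriction can increase the leading constant. Let $S^*$ be the union of $S=S(f)$ and its reflection under $(a,b)\mapsto(b,a)$.

**Corollary 2.** *Let $f\in C^\infty(\Omega)$. If only shifts with $p_j=q_j$ are allowed, Theorem 1 holds with $\Gamma(S^*)$ in place of $\Gamma(S)$. For $S\ne\emptyset$ this multiplies the leading constant by at most $2$, and no smaller factor is valid for all $f$.*

*Proof.* For the upper bound, use the symmetric set $(S^*)_m\supset S_m$ and the last statements of Lemmas 4 and 5.

For the lower bound, $\check r=r$, so the left-hand side of (3.11) is symmetric in $s$ and $t$. Hence (3.13) holds with $\omega$ replaced by $\omega_{S^*}(\theta)=\min\{\omega(\theta),\omega(1-\theta)\}$. Inequality (3.14) is unchanged, because $\omega_{S^*}(\frac12)=\omega(\frac12)$. The rest of the proof is the same.

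Since $d_{S^*}=d_S$, (3.3) gives $\Gamma(S)\le2\Gamma(S^*)$. For $f=(1-x^2)^{2a}$ with $a\ge1$, the only minimal point of $S$ is $(a,0)$, so $\Gamma(S)=a+1$. Here
$$\omega_{S^*}(\theta)=a\min(\theta,1-\theta)+\max(\theta,1-\theta)$$
is concave, so $\Gamma(S^*)=(a+3)/2$. The ratio of the leading constants tends to $2$ as $a\to\infty$. ∎

### 4.3 Warm start

Suppose the iteration starts from a fixed polynomial $v$ that vanishes on $\partial\Omega$, such as a solution computed with a fixed smaller truncation. For large $n$ we have $v\in\mathbb V_n\otimes\mathbb V_n$. The initial error $u_n-v$ is then the discrete solution for the right-hand side $f_v=f+v_{xx}+v_{yy}$, and Theorem 1 applies with $S(f_v)$.

Let $d$ be the least integer such that
$$\sum_{a+b=d}(-1)^bf^{ab}\ne0\quad\text{at some corner},$$
and put $d=\infty$ if there is none. The vanishing of these sums is the classical sequence of corner compatibility conditions (see Han & Kellogg, 1990). By (4.1), $d=\infty$ whenever $u\in C^\infty(\Omega)$.

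**Corollary 3.** *Let $f\in C^\infty(\Omega)$. The supremum of $\Gamma(S(f_v))$ over all polynomials $v$ that vanish on $\partial\Omega$ is $d+1$.*

*Proof.* The sums above are the coefficients of $\hat f(\xi,-\xi)$. By (4.1), $\hat f_v(\xi,-\xi)=\hat f(\xi,-\xi)$. If $d<\infty$, then $S(f_v)$ must contain a point with $a+b=d$, and (3.3) gives $\Gamma(S(f_v))\le d+1$.

Conversely, at each corner write $\hat f(\xi,\eta)=\hat f(\xi,-\xi)-(\xi+\eta)Q(\xi,\eta)$ with a formal series $Q$. Fix $m$. Tensor product Hermite interpolation gives a polynomial $v$, vanishing on $\partial\Omega$, such that at every corner $\hat v$ and $\xi\eta Q$ have the same coefficients for $a,b\le m$. By (4.1), every point of $S(f_v)$ then either has the form $(a,0)$ with $a\ge d$ or satisfies $\max(a,b)\ge m$. Hence
$$\Gamma(S(f_v))\ge\Gamma(\{(d,0),(m,0),(0,m)\}),$$
where $(d,0)$ is omitted if $d=\infty$. The right-hand side tends to $d+1$ as $m\to\infty$. ∎

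For a smooth solution, therefore, a suitable initial iterate makes the leading constant arbitrarily small. If $f$ is nonzero at a corner, no fixed polynomial initial iterate changes it.

## 5. Examples

The table lists values obtained from (3.2), with $a\ge1$ an integer. The last column applies to equal shifts.

| $f$ | minimal points of $S(f)$ | $\Gamma(S)$ | $\Gamma(S^*)$ |
|---|---|---|---|
| nonzero at some corner | $(0,0)$ | $1$ | $1$ |
| $4-2x^2-2y^2$ | $(1,0),(0,1)$ | $2$ | $2$ |
| $100x\sin(20\pi x^2y)\cos(4\pi(x+y))$ | $(1,0)$ | $2$ | $2$ |
| $(1-x^2)^{2a}$ | $(a,0)$ | $a+1$ | $(a+3)/2$ |
| $(1-x^2)^{2a}+(1-y^2)^{2a}$ | $(a,0),(0,a)$ | $(a+3)/2$ | $(a+3)/2$ |
| $(1-x^2)^4+(1-y^2)^6$ | $(2,0),(0,3)$ | $8/3$ | $5/2$ |

The first row is the generic case. The optimal counts are asymptotically $L^2/(2\pi^2)$, $2L^2/(5\pi^2)$ and $L^2/(3\pi^2)$ in the maximum, Chebyshev and mean-square norms. Lemma 4 gives $\Phi(s)=\Psi(s)=\frac12(1+\sigma)(1-s)_+$. The logarithms of the shifts thus have the linearly decreasing density $(1+\sigma)(T-s)/\pi^2$ on $[0,T]$.

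The second row has the solution $(1-x^2)(1-y^2)$, whose nonzero sine coefficients are proportional to $i^{-3}j^{-3}$. Inserting these majorants into the proof of Theorem 1 of Qin (2025) gives a cutoff index of order $\epsilon^{-2/5}$, and hence $k_\epsilon\sim8L^2/(5\pi^2)$. The optimum in the mean-square norm is $L^2/(5\pi^2)$, which is eight times smaller.

The third row is the test problem of Fortunato & Townsend (2020) and Qin (2025). Here $f(\pm1,y)=\pm100\sin(20\pi y)\cos(4\pi y)$ has vanishing even derivatives at $y=\pm1$, while $f_{xx}(1,1)=12000\pi$.

In the last row, the integrand of (3.2) equals $2+\min(3\theta,1)$ on $[0,\frac12]$. This is the third case of Lemma 4, in which both pairings (3.13) and (3.14) are needed for the sharp constant.

## 6. Concluding remarks

For the Dirichlet problem with $f\in C^\infty(\Omega)$, the truncation-independent number of ADI iterations can be computed to leading order before the equation is solved. It is determined by the even Taylor coefficients of $f$ at the corners. It has exact order $\log^2(1/\epsilon)$ unless all these coefficients vanish, in which case it is $o(\log^2(1/\epsilon))$.

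The result is asymptotic and assumes exact arithmetic. We have not determined the lower-order terms, which may be significant at double precision, nor how large $n$ must be for a given $\epsilon$. The order of the limits matters: a solution that is resolved by a small $n$ can be computed in fewer iterations, since $k_n(\epsilon)\le n$.

The proof of Theorem 1 uses the discretization only through Lemma 1, so it applies to any tensor product scheme with those properties. Neumann and Robin conditions lead to different corner expansions. We expect an analogous formula there, but the counterpart of Lemma 1 for the US method remains to be proved.
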